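# HOW WELL DO PROBE GAPS DETERMINE LOSS? A CUBE LAW OVER ALL TIME SCALES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aspirot, Belzarena, Perera and Bazzano predict the quality of service (QoS) of a video from the distribution of probe gaps at a well-chosen time scale. We determine the worst-case limit of this approach for one fluid link with a finite buffer and stationary traffic of bounded rate. Suppose that two traffics have the same volume distribution at *every* time scale. If one causes a small normalized loss rate $\ell$, the other causes at least a constant times $\ell^3/\log(1/\ell)$, and this order is attained. If the joint distributions seen from any $k$ instants agree, the sharp order is $\ell^3$ for each fixed $k\ge3$. Uniformly in $k$, it is $\min\{\ell,k^4\ell^3\}$ up to one logarithm. For the mean delay, no fixed $k$ gives any such guarantee. The guarantees assume ideal probes that report traffic volumes exactly. The cubic gap also holds for real periodic probes sent at no more than half the video rate.

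**Keywords.** Active measurements, time scales, loss rate, fluid queue, identifiability.

## 1. Introduction and Motivation

Aspirot et al. [2] monitor the QoS of a multimedia stream without sending the stream all the time. They send light probes, form the empirical distribution $X^t$ of the gaps at time scale $t$, and fit a model $Y=\Phi^t(X^t)+\varepsilon^t$, where $Y$ is a metric such as loss or delay. They prove that a kernel estimator converges when the cross traffic switches among several regimes, and they select the scale by validation.

Their theorem concerns the estimation of $\Phi^t$. It does not bound $\varepsilon^t$. If two regimes produce the same regressor and different QoS, neither a better estimator nor more training will separate them. One might hope to remove this error by using all time scales together, or by recording the joint distribution of several gaps.

We find how much these improvements can achieve on a single fluid link with stationary traffic of bounded rate. We grant the observer exact distributions of traffic volumes. Suppose that some traffic consistent with the observations has a small loss rate $\ell$, and ask how small the loss rate of another consistent traffic can be.

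1. With the distributions at all time scales, the worst case has order $\ell^3/\log(1/\ell)$. A simple statistic at one well-chosen scale already achieves this guarantee.
2. Observing three instants jointly removes the logarithm. No fixed number $k$ of instants improves the exponent 3.
3. For growing $k$, the answer is $\min\{\ell,k^4\ell^3\}$ up to a factor $\log(1/\ell)$. A constant-factor guarantee therefore needs $k$ of order at least $\ell^{-1/2}$.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 proves these statements. Section 5 treats mean delay and real probes, and Section 6 concludes.

## 2. Related works

Three lines of research are close to this question.

1. *Queueing from multiscale distributions.* Critical time scale methods approximate overflow using the traffic distribution at one scale. Kim and Shroff [7] develop such a loss approximation for Gaussian input. Ribeiro, Riedi and Baraniuk [12] approximate queue tails from the distributions at several scales, and prove that exponentially spaced scales are optimal for fractional Brownian motion. Our bounds concern every method that uses such data, with no traffic model.
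2. *Different queues from equal statistics.* Hajek and He [6] study how queue response varies among inputs with the same mean and autocorrelation. Andersen, Neuts and Nielsen [1] compare an arrival process with its time reversal. Reversal preserves the volume distribution at every scale and can change the queue. By formula (2) below, however, it preserves the fluid loss rate, so it gives no example for our main question.
3. *Limited independence.* Random walks with $k$-wise independent steps can behave unusually [4, 10]. We match $k$ values of the *cumulative* traffic, which also constrains sums over arbitrarily long intervals. Our use of Chebyshev polynomials and Markov's inequality comes from the work of Linial and Nisan [8] and Nisan and Szegedy [11] on unions of events and the OR function. Bogdanov et al. [5] develop the dual view, in terms of distributions with equal $k$-wise marginals. Proposition 1 is a direct use of that idea.

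We know of no earlier sharp comparison between the loss rates of traffics that agree at all time scales.

## 3. Problem formulation and solution proposed

A link of capacity $C$ and buffer $B$ carries a video of constant rate $v<C$ and cross traffic with cumulative volume $A(t)$. The net input is $S(t)=A(t)-(C-v)t$. Choose units so that $B=1$ and $C-v=1$, and let the cross traffic rate lie in $[0,2]$. Our guarantees extend to any other finite peak rate by rescaling time.

An **input** is thus a process $(S(t))_{t\in\mathbb R}$ with $S(0)=0$, stationary increments and 1-Lipschitz paths. The buffer content $W$ is $S$ reflected in $[0,1]$. If $R[s,t]$ is the fluid lost during $[s,t]$, then

$$S(t)-S(s)\le W(t)-W(s)+R[s,t],\tag{1}$$

with equality when the buffer is nonempty throughout $(s,t)$.

Let $\Lambda(a,b)$ be the loss in $[a,b]$ when the buffer starts empty. Then

$$\Lambda(a,b)=\max\sum_i\big(S(t_i)-S(s_i)-1\big)^+,\tag{2}$$

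where the maximum is over finite families of non-overlapping intervals $[s_i,t_i]\subset[a,b]$. Indeed, (1) bounds every such sum by the loss. For equality, take the start and the last full instant of each busy period with overflow. The right side of (2) is Łochowski's upward truncated variation [9].

By (2), $\Lambda$ is superadditive, so the **loss rate** exists:

$$\lambda(S)=\lim_{H\to\infty}\frac{E\Lambda(0,H)}H=\sup_{H>0}\frac{E\Lambda(0,H)}H.\tag{3}$$

If overflow is shared in proportion to arrival rates, the video loses a fraction between $\lambda/(2C)$ and $\lambda/C$ of its traffic.

The method of [2] rests on the fact that, while the link stays busy and drops nothing, the output gap of two probes reveals the cross traffic that arrived between them. We grant this information at every spacing. Write $S\equiv_kS'$ if, for all $t_1,\dots,t_k$, the vector

$$\big(S(t_2)-S(t_1),\dots,S(t_k)-S(t_1)\big)$$

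has the same law for $S$ and $S'$. Thus $S\equiv_2S'$ means that the ideal regressors of [2] agree at all time scales. Our object of study is

$$\Psi_k(\ell)=\inf\{\lambda(S'):\ S\equiv_kS',\ \lambda(S)\ge\ell\}.$$

The exponent 3 has a simple explanation. An overflow needs a low point of $S$ followed by a high point. A window of length $N$ may contain one such pair or about $N^2$ of them, and lose the same amount. Pair statistics count pairs. They can therefore confuse one overflow per window, which gives loss rate $1/N$, with one overflow per $N^2$ windows, which gives $1/N^3$.

Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants.

## 4. Theoretical results

We first prove the guarantees and then construct the matching examples. Theorem 1 collects the results.

### 4.1. Previous results

We use four classical facts.

- **Markov's inequality.** A polynomial of degree at most $k$ satisfies $\max_{[0,1]}|p'|\le2k^2\max_{[0,1]}|p|$.
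- **The cosecant identity.** We have $n^2/\sin^2n\theta=\sum_{j=0}^{n-1}1/\sin^2(\theta-j\pi/n)$.
- **The one-sided maximal inequality.** Let $R$ be a finite measure on $\mathbb R$ and put $m(t)=\sup_{u>0}R[t-u,t]/u$. Then $|\{m\ge x\}|\le R(\mathbb R)/x$ for $x>0$.
- **The cycle formula** [3, Ch. VI]. A stationary expectation for a regenerative process equals the expected integral over one cycle divided by the mean cycle length.

### 4.2. What the probes guarantee

Fix $0<\ell\le1$. Put $J=\lceil\log_2(6/\ell)\rceil$ and $\mathcal T=\{2,4,\dots,2^J\}$.

An **episode** is an interval $[a,b]$ whose excess $e=S(b)-S(a)-1$ satisfies $\ell(b-a)/6\le e\le1$. Its length lies between $1+e$ and $6/\ell$. Its **scale** is the unique $T\in\mathcal T$ with $T/2<b-a\le T$. In particular,

$$e\ge\ell T/12,\qquad b-a\ge2e.\tag{4}$$

**Lemma 1.** *Every 1-Lipschitz path has non-overlapping episodes in $[0,H]$ with total excess at least $\Lambda(0,H)/3-\ell H/6$.*

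*Proof.* Take intervals attaining (2), all with positive excess. An interval with rise $x>2$ contains $\lfloor x/2\rfloor\ge(x-1)/3$ non-overlapping intervals with rise exactly 2. Replace it by these. All excesses are now at most 1, and their sum is at least $\Lambda(0,H)/3$. Discard the intervals whose excess is less than $\ell/6$ times their length. This removes at most $\ell H/6$. □

If $\lambda(S)\ge\ell$, the bound in Lemma 1 has expectation at least $(\ell/6-o(1))H$ as $H\to\infty$.

**Lemma 2.** *If $k\ge2$, $S\equiv_kS'$ and $\lambda(S)\ge\ell$, then $\lambda(S')\gtrsim\min\{\ell,k^4\ell^3\}/J$.*

*Proof.* Let $n=\lfloor k/2\rfloor+1$, and define a polynomial of degree $n-1$ by

$$P(\sin^2\theta)=1-\frac{\sin^2n\theta}{n^2\sin^2\theta}.$$

Then $P(0)=0$ and $0\le P\le1$ on $[0,1]$. Write $u=\sin^2\theta$ with $0<\theta\le\pi/2$. If $n^2u\ge2$, then $P(u)\ge1/2$. Otherwise $\theta<\pi/n$, and the terms $j=0,1$ of the cosecant identity give $1/(1-P(u))\ge1+n^2u/\pi^2$. In that case $P(u)\ge n^2u/12$. Hence

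$$P(u)\gtrsim\min\{1,k^2u\}.\tag{5}$$

For $T\in\mathcal T$ and a time $z$, define

$$U_y=\frac{|\{s\in[z-T,z]:S(s)<y\}|}T,\qquad V_y=\frac{|\{t\in[z,z+T]:S(t)>y+1\}|}T,$$

$$G_T(z)=\int_{\mathbb R}P(U_y)P(V_y)\,dy.$$

The integrand is a linear combination of monomials $U_y^pV_y^q$ with $p,q\ge1$ and $p+q\le k$. The integral of such a monomial is the average of

$$\Big(\min_{j\le q}S(t_j)-\max_{i\le p}S(s_i)-1\Big)^+$$

over $s_i\in[z-T,z]$ and $t_j\in[z,z+T]$. So $EG_T(z)$ is the same for $S$ and $S'$.

The integrand is at most 1, and it vanishes unless $\min_{[z-T,z]}S<y<\max_{[z,z+T]}S-1$. Thus $G_T(z)\le\Lambda(z-T,z+T)$ on every path. Applying this to $S'$ and using (3),

$$EG_T(z)\le2T\lambda(S').\tag{6}$$

Now let $[a,b]$ be an episode of scale $T$. Take

$$z\in[a+e/4,\ b-e/4],\qquad y\in(S(a)+e/4,\ S(a)+3e/4).$$

The Lipschitz condition gives $S<y$ on $[a,a+e/4]$ and $S>y+1$ on $[b-e/4,b]$. Hence $U_y,V_y\ge e/(4T)\ge\ell/48$. The range of $z$ has length at least $3T/8$, and that of $y$ has length $e/2$. By (5),

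$$\frac1T\int_a^bG_T(z)\,dz\gtrsim e\min\{1,k^4\ell^2\}.$$

Sum over the episodes of Lemma 1, using $G_T\ge0$. Take expectations, divide by $H$ and let $H\to\infty$. This gives

$$\sum_{T\in\mathcal T}\frac{EG_T(0)}T\gtrsim\min\{\ell,k^4\ell^3\}.\tag{7}$$

Together with (6), this proves the lemma. □

The factor $J$ arises because the same loss may be counted at every scale. A third instant prevents this. If $S$ keeps rising after time $t$, then either the buffer had free space at $t$ or more fluid is lost. The amount of free space singles out a few scales.

**Lemma 3.** *If $S\equiv_3S'$ and $\lambda(S)\ge\ell$, then $\lambda(S')\gtrsim\ell^3$.*

*Proof.* Put $\gamma=\ell/100$. For $T\in\mathcal T$, write $h=\gamma T<1$ and define

$$Q_T(t)=\frac{(S(t+h)-S(t))^+}{T^2}\,\big|\{s\in[t-T,t]:S(t)-S(s)\ge1+h\}\big|.$$

Let $Q=\sum_{T\in\mathcal T}Q_T$. Each $Q_T(t)$ is an integral over $s$ of a function of the increments between $s$, $t$ and $t+h$. So $EQ(t)$ is the same for $S$ and $S'$.

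*Lower bound.* Let $[a,b]$ be an episode of scale $T$. By (4), $e\ge8h$. Let $a'$ be the last time in $[a,b]$ at which $S=S(b)-e/2$. Then $b-a'\ge4h$.

For $t\in[a',b]$ and $s\in[a,a+e/4]$, we have $s\in[t-T,t]$ and $S(t)-S(s)\ge1+e/4$. The set in the definition of $Q_T(t)$ therefore has measure at least $2h$. Moreover,

$$\int_{a'}^{b-h}\big(S(t+h)-S(t)\big)\,dt=\int_{b-h}^bS-\int_{a'}^{a'+h}S\ \ge\ h(e/2-h)\ \ge\ he/4.$$

Hence $\int_a^bQ_T\ge\gamma^2e/2$. Lemma 1 now gives

$$EQ(0)\ge\gamma^2\ell/12.\tag{8}$$

*Upper bound.* Fix any 1-Lipschitz path and run the queue on $[-2^J,H+1]$, starting empty. Let $R$ be its loss measure and $\Lambda^*$ the total mass of $R$. Let $m$ be the maximal function of $R$, and let $F=1-W$ be the free space. For $t\in[0,H]$, (1) and the Lipschitz condition give

$$(S(t+h)-S(t))^+\le\min\{h,F(t)\}+R[t,t+h].$$

If $Q_T(t)>0$, then (1) also gives $R[t-T,t]\ge h+F(t)$. Consequently

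$$Q_T(t)\le\min\Big\{\gamma,\frac{F(t)}T\Big\}\,\mathbf 1\Big\{m(t)\ge\gamma+\frac{F(t)}T\Big\}+\frac{R[t,t+h]}T.\tag{9}$$

Sum the first term over $T$. The sum vanishes if $m(t)<\gamma$. Otherwise, the scales with $F(t)/T\le\gamma$ contribute at most $2\gamma$ in total. At most $1+\lfloor\log_2(m(t)/\gamma)\rfloor$ other scales contribute, and each gives $\gamma$. The sum is therefore at most

$$3\gamma\sum_{j\ge0}\mathbf 1\{m(t)\ge2^j\gamma\}.$$

By the maximal inequality, its integral is at most $6\Lambda^*$. The second terms of (9) have total integral at most $\gamma J\Lambda^*\le\Lambda^*$. Thus

$$\int_0^HQ(t)\,dt\le7\Lambda(-2^J,H+1).$$

Applying this to $S'$ and letting $H\to\infty$ yields $EQ(0)\le7\lambda(S')$. Now use (8). □

### 4.3. Traffics that the probes confuse

A **word** is a 1-Lipschitz function $\omega:[0,|\omega|]\to[-1,1]$ that vanishes at both ends, with length $|\omega|\ge1$. Let $\Lambda(\omega)$ be its loss from an empty buffer. Call $\omega$ *lossless* if $\Lambda(\omega)=0$, that is, if it never rises by more than 1. We write $[x]$ for the point mass at $x$.

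All measures on words below are finite and involve finitely many lengths. The **duration** of a signed measure $\xi$ is $\operatorname{dur}(\xi)=\int|\omega|\,d|\xi|$.

A positive measure $\beta$ on words defines an input $S_\beta$ as follows. Draw independent words from $\beta$, normalized to a probability. Follow each word $\omega$ by a segment of slope $-1$ and length $|\omega|$. Concatenate these cycles and take the stationary version.

This input is ergodic and has drift $-1/2$, so the cross traffic uses half the capacity left by the video. Each cycle ends with an empty buffer, and hence

$$\lambda(S_\beta)=\frac{\int\Lambda\,d\beta}{2\operatorname{dur}(\beta)}.\tag{10}$$

Our words are built from the truncated tents

$$g_b(t)=\min\{(1-|t|)^+,\,b\},\qquad0\le b\le1.$$

A translate of $g_b$ is a *bump*, and a translate of $-g_b$ is a *dip*.

**Lemma 4.** *For integers $k\ge2$ and $N\ge k^2$, there are inputs $S\equiv_kS'$ with*

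$$\lambda(S)\ge\frac1{144N},\qquad\lambda(S')\le\frac{k^4}{4N^3}.$$

*Proof.* Let $0<\delta\le1$. By Markov's inequality, the functional $p\mapsto p(\delta)-p(0)$ has norm at most $2k^2\delta$ on polynomials of degree at most $k$, with the supremum norm on $[0,1]$. The Hahn–Banach and Riesz theorems give a signed measure $\vartheta$ on $[0,1]$ such that, for these polynomials,

$$\int p\,d\vartheta=p(\delta)-p(0),\qquad|\vartheta|([0,1])\le2k^2\delta.\tag{11}$$

Take $\delta=1/N$, and define two positive measures on $[0,1]^2$:

$$\zeta=[(\delta,\delta)]+[(0,0)]+(\vartheta\otimes\vartheta)^-,\qquad\zeta'=[(\delta,0)]+[(0,\delta)]+(\vartheta\otimes\vartheta)^+.$$

By (11), they agree on polynomials of degree at most $k$ in each variable. Their common mass lies in $[2,6]$.

Given $(u,w)\in[0,1]^2$, form a random word from $2N$ cells of length 2. Independently, each of the first $N$ cells holds a dip of depth 1 with probability $u$, and each of the last $N$ holds a bump of height 1 with probability $w$. The other cells are zero. Mixing over $\zeta$ and $\zeta'$ defines the inputs $S$ and $S'$.

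The joint law of any $k$ cells of a word is a polynomial in $(u,w)$ of degree at most $k$, so it is the same under both mixtures. By independence of the words, this also holds for $k$ cells spread over several words. All cycles have length $8N$. Given their phase, the increments between $k$ instants depend only on the cells containing those instants. Hence $S\equiv_kS'$.

An interval on which a word rises by more than 1 must start in a dip and end in a bump, so it straddles the midpoint. By (2), the word loses 1 if it contains both a dip and a bump, and it loses nothing otherwise.

At $(\delta,\delta)$, a loss has probability $(1-(1-1/N)^N)^2\ge1/3$. Under $\zeta'$, only $(\vartheta\otimes\vartheta)^+$ can cause loss, and its mass is at most $4k^4/N^2$. Formula (10) gives both bounds. □

For $k=2$ we can gain a logarithm. The idea is that one slowly rising word supplies the pairs of low and high points for many scales at once.

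Call a signed measure $\xi$ on words **invisible** if, for all bounded measurable $\phi$, all $0\le t\le L$ and all $\tau>0$,

$$\int_{\{|\omega|=L\}}\phi(\omega(t))\,d\xi=0,\tag{12}$$

$$\int\int_0^{(|\omega|-\tau)^+}\phi\big(\omega(s+\tau)-\omega(s)\big)\,ds\,d\xi=0.\tag{13}$$

Let $f,f'$ be words of the same length, with $f$ vanishing to the right of some point and $f'$ vanishing to its left. Put

$$D(f,f')=[f+f']-[f]-[f']+[0],$$

where $0$ is the zero word of that length.

**Lemma 5.**

(a) *If $\beta,\beta'$ are nonzero positive measures and $\beta-\beta'$ is invisible, then they have the same duration and $S_\beta\equiv_2S_{\beta'}$.*

(b) *The measure $D(f,f')$ satisfies (12). With words extended by zero, its integral in (13) equals*

$$\int_{\mathbb R}\Delta\big(f(s),f'(s+\tau)\big)\,ds,\qquad\Delta(x,y)=\phi(y-x)-\phi(-x)-\phi(y)+\phi(0).$$

*In particular, translating $f$ and $f'$ together into a word of another length changes $D(f,f')$ by an invisible measure.*

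*Proof.* (a) By (12), the two measures give the same mass to each length. Compute $E\phi(S(\tau))$ by the cycle formula, integrating $\phi(S(s+\tau)-S(s))$ over $s$ in the first cycle. The contributions in which $s$ and $s+\tau$ both lie in the first word agree by (13).

For the other contributions, condition on all word lengths. The increment is then a function of at most two word values, taken from different and independent words. Their laws agree by (12).

(b) At any instant, one of $f,f'$ vanishes, and this gives (12). In (13), the four terms cancel unless $s$ and $s+\tau$ lie on opposite sides of the separating point. In that case they sum to $\Delta(f(s),f'(s+\tau))$. Since $\Delta(x,0)=\Delta(0,y)=0$, the integral may be extended to $\mathbb R$. □

**Lemma 6.** *For each even $M\ge4$, there are inputs $S\equiv_2S'$ with*

$$\lambda(S)\gtrsim\frac1M,\qquad\lambda(S')\lesssim\frac1{M^3\log M}.$$

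*Proof.* Write $\xi=\xi'+\mathcal O(Z)$ if $\xi-\xi'$ is the sum of an invisible measure and a signed measure on lossless words of duration $\lesssim Z$. Put $\epsilon=1/(8M)$.

For an integer $d\ge1$, define the word of length $4d+4$

$$w_d(a,x)(t)=-g_a(t-1)+g_{1-a+x}(t-4d-3).$$

Its loss is $x^+$. For $d\le M/2$, let $\nu_d$ be the image under $w_d$ of Lebesgue measure on the rectangle

$$I_d=[1/4,5/8]\times[0,\epsilon d].$$

*Step 1: one ramp accounts for all the $\nu_d$.* For $a\in[1/4,3/4]$ and $\sigma\in[0,\epsilon]$, define the word of length $4M$

$$r_{a,\sigma}(t)=\sum_{i=0}^{M-1}\big(-g_{a-\sigma i}(t-4i-1)+g_{1-a+\sigma i}(t-4i-3)\big).$$

Its rise from the block $[4i,4i+4)$ to the block $[4j,4j+4)$, with $j\ge i$, is at most $1+\sigma(j-i)$. By (2), $\Lambda(r_{a,\sigma})\le\epsilon M=1/8$.

List its dips and bumps from left to right as $f_1,\dots,f_{2M}$. At any two given instants, at most two of them are nonzero. Hence

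$$[r_{a,\sigma}]-[0]-\sum_p([f_p]-[0])-\sum_{p<q}D(f_p,f_q)$$

has zero two-point marginals and is invisible.

The only words $f_p+f_q$ that can lose fluid consist of a dip in block $i$ and a bump in a block $j>i$. Move each such pair into a word of length $4(j-i)+4$, using Lemma 5(b). There are $O(M^2)$ lossless terms, each of length at most $4M$. Therefore

$$[r_{a,\sigma}]=\sum_{i<j}\big[w_{j-i}(a-\sigma i,\ \sigma(j-i))\big]+\mathcal O(M^3).$$

Let $\rho$ be the law of $r_{a,\sigma}$ when $(a,\sigma)$ is uniform, with density $16M$. For $j-i=d$, the pair $(a-\sigma i,\sigma d)$ has density $16M/d$ on its range. This range contains $I_d$, because $\sigma i\le1/8$. For each $d\le M/2$ there are at least $M/2$ such pairs $(i,j)$. It follows that

$$\rho=8M^2\sum_{d=1}^{M/2}\frac{\nu_d}d+\alpha+\mathcal O(M^3),\qquad\alpha\ge0,\quad\operatorname{dur}(\alpha)\lesssim M^3.\tag{14}$$

*Step 2: rare wide peaks are exchanged for frequent narrow ones.* Fix $d\le M/2$ and put $e=\epsilon d\le1/16$. Add a narrow tooth at position $y$ to a truncated tent:

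$$g_b^y(t)=\min\{(1-|t|)^+,\ b+(e-|t-y|)^+\}.$$

Take $a$ uniform on $[1/4,1/2]$ and $y,y'$ uniform on $[-2,2]$, all independent. Put $b=1-a-e$. Let $\mu_d$ be the law of the word of length $4d+4$

$$-g_a^y(t-1)+g_b^{y'}(t-4d-3).$$

Both $a+e$ and $b+e$ are at most $3/4$. So if $|y|,|y'|\le1/4$, both teeth reach their full height and the word rises by $1+e$. Thus

$$\int\Lambda\,d\mu_d\ge\epsilon d/64.\tag{15}$$

For each $t\in[-1,1]$, the variable $(e-|t-y|)^+$ has density $1/2$ on $(0,e]$ and its remaining mass at 0. Let $U,U'$ be independent variables with this law, also independent of $a$.

Given $a$, the independent functions $g_a^y$ and $g_b^{y'}$ have the same one-point marginals as $g_{a+U}$ and $g_{b+U'}$. The formula in Lemma 5(b) involves only one value of each function. So the two corresponding averages of $D$ differ by an invisible measure. A word of constant sign is lossless, and we obtain

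$$\mu_d=\operatorname{Law}\big(w_d(a+U,\ U+U'-e)\big)+\mathcal O(d).$$

The word on the right loses fluid only when $U+U'>e$, which forces $U,U'>0$. There, $(a,U,U')$ has density $4\cdot\frac12\cdot\frac12=1$. The change of variables to $(a+U,\ U+U'-e,\ U)$ preserves volume, and $U$ ranges over an interval of length at most $e$. So the first two coordinates lie in $I_d$ and have density at most $e$. Hence

$$\mu_d+\alpha_d=\epsilon d\,\nu_d+\mathcal O(d),\qquad0\le\alpha_d\le\epsilon d\,\nu_d.\tag{16}$$

*Step 3: summing the scales.* Multiply (16) by $d^{-2}$, sum over $d$, and use (14). This gives

$$\sum_{d=1}^{M/2}\frac{\mu_d}{d^2}+\alpha'=\frac{\rho}{64M^3}+\mathcal O(\log M),$$

where $\alpha'=\sum_d\alpha_d/d^2+\alpha/(64M^3)$ is positive. Every displayed measure has duration $\lesssim\log M$.

Move the negative part of the lossless remainder to the left. The two sides become positive measures $\beta,\beta'$ with invisible difference and common duration $\lesssim\log M$. Add the same multiple of a zero word to both, so that this duration is $\asymp\log M$. By (15) and the bound on the loss of a ramp,

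$$\int\Lambda\,d\beta\ge\frac{\epsilon}{64}\sum_{d=1}^{M/2}\frac1d\gtrsim\frac{\log M}M,\qquad\int\Lambda\,d\beta'\le\frac1{512M^3}.$$

Lemma 5(a) and (10) finish the proof. □

### 4.4. The cube law

**Theorem 1.** *There is an absolute constant $\ell_0>0$ such that, for $0<\ell\le\ell_0$,*

$$\Psi_2(\ell)\asymp\frac{\ell^3}{\log(1/\ell)},\qquad\qquad\ell^3\lesssim\Psi_k(\ell)\lesssim k^4\ell^3\quad(k\ge3).$$

*Moreover, for every $k\ge2$,*

$$\frac{\min\{\ell,k^4\ell^3\}}{\log(1/\ell)}\lesssim\Psi_k(\ell)\lesssim\min\{\ell,k^4\ell^3\}.$$

*The upper bounds are achieved by ergodic inputs with drift $-1/2$, made of independent cycles of bounded length.*

*Proof.* The lower bounds are Lemmas 2 and 3, since $J\asymp\log(1/\ell)$ and $S\equiv_kS'$ implies $S\equiv_3S'$ for $k\ge3$.

For the upper bound on $\Psi_2$, apply Lemma 6 with an even $M\asymp1/\ell$, small enough that $\lambda(S)\ge\ell$.

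For general $k$, first note that $\Psi_k(\ell)\le\ell$. Indeed, take $S'=S$, built from words of length 4 that are a unit dip followed by a unit bump with probability $8\ell$, and zero otherwise. Now put $N=\lfloor1/(144\ell)\rfloor$. If $N\ge k^2$, Lemma 4 gives $\Psi_k(\ell)\lesssim k^4\ell^3$. If $N<k^2$, then $\ell\lesssim k^4\ell^3$, and the first bound suffices. □

### 4.5. One time scale against all of them

Consider the critical time scale statistic

$$\kappa(S)=\sup_{t>0}\frac{E(S(t)-1)^+}t.$$

It applies a linear functional to the volume distribution at each scale and keeps the best scale.

**Corollary 1.** *Every input with loss rate $\lambda>0$ satisfies*

$$\frac{\lambda^3}{\log(2/\lambda)}\lesssim\kappa(S)\le\lambda.$$

*Conversely, let $\Phi$ be any function of the volume distributions at all time scales that never exceeds the loss rate. For each $0<\ell\le\ell_0$, some input has $\lambda\ge\ell$ and $\Phi\lesssim\ell^3/\log(1/\ell)$.*

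*Proof.* The inequality $\kappa\le\lambda$ follows from (2) and (3). For $k=2$, the polynomial in Lemma 2 is $P(u)=u$. Hence

$$EG_T(0)=\frac1{T^2}\int_{-T}^0\int_0^TE(S(t-s)-1)^+\,dt\,ds\le T\kappa(S).$$

Insert this in (7) with $\ell=\lambda$. For the converse, the pair from Lemma 6 satisfies $\Phi(S)=\Phi(S')\le\lambda(S')$. □

In this worst-case sense, the decision in [2] to use a single scale costs only a constant factor, provided the scale may depend on the traffic.

## 5. Mean delay and real probes

The simulations in [2] predict mean delay. In a lossless FIFO fluid queue, the mean waiting time of a constant-rate video is $EW/C$, where $W$ is the stationary buffer content. This metric has no analogue of the cube law.

**Proposition 1.** *For every $k\ge2$ and $\eta>0$, there are lossless inputs $S\equiv_kS'$ with drift $-1/2$ such that $EW\ge1/2-\eta$ and $EW'\le\eta$.*

*Proof.* Use words of $N$ cells of length 2, each holding a unit dip independently with probability $u$. These words are lossless. With $\vartheta$ as in (11), mix $u$ over $[\delta]+\vartheta^-$ for $S$ and over $[0]+\vartheta^+$ for $S'$. As in Lemma 4, $S\equiv_kS'$. Since $\vartheta$ has total mass zero, each of $\vartheta^\pm$ has mass at most $k^2\delta$.

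When $u=0$, the buffer stays empty throughout the cycle. Thus $EW'\le k^2\delta$.

After the first dip of a word, the buffer is full in every zero cell of that word. When $u=\delta$, cell $i$ is such a cell with probability at least $1-\delta-(1-\delta)^{i-1}$. Therefore

$$EW\ge\frac{1-\delta-1/(N\delta)}{2(1+k^2\delta)}.$$

Take $\delta=N^{-1/2}$ and $N$ large. □

Real probes load the link, may find it idle, and may be dropped. The examples of Lemma 4 withstand these effects.

As in the monitoring phase of [2], switch the video off. At times fixed independently of the traffic, send a burst of probes of size $K\le1$ and spacing $t_{in}$, with $K/t_{in}\le v/2$. Service is FIFO, and a probe that does not fit in the buffer is dropped. The *outcome* of a probe is its delay, or the fact that it was dropped. Recall that $v$ is measured in units of $C-v$.

**Proposition 2.** *Let $S,S'$ be the inputs of Lemma 4 with $k\ge q(2+5/v)$. Then the outcomes of any $q$ given probes of the burst have the same joint law under both traffics, however far apart these probes are.*

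*Proof.* Each input is a nonincreasing function plus a function with values in $[-1,1]$. So $S(t)-S(s)\le2$ for $s<t$, and likewise for $S'$. With probes in place of the video, the net input over an interval of length $L$ is at most

$$2-vL+(K+vL/2)\le3-vL/2.$$

Take $L=10/v$, so that this bound equals $-2$.

For a probe sent at time $t$, start an infinite-buffer queue with content 1 at time $t-L$. It dominates the real queue. It empties before $t$, at an instant determined by the arrivals in $[t-L,t]$, and the real queue is empty at that instant too. The outcome of the probe is therefore a function of the cross traffic in $[t-L,t]$.

This window meets at most $2+5/v$ cells. Given the phase of the cycles, the $q$ outcomes thus depend on at most $k$ cells. These cells have the same joint law under both traffics. □

Take $q=2$ and fix $v$. The real gap distributions then agree at all scales $t_{in},2t_{in},\dots$. Yet with the video on, one loss rate is at least $1/(144N)$ and the other is $O(N^{-3})$.

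Now take $q$ equal to the burst length. The whole burst, and hence the regressor of [2], has the same law in both regimes. So does the output of any fixed predictor, even one that uses many independent bursts. The two loss rates differ by a factor of at least $N^2/(36k^4)$. In one of the regimes, the predictor therefore misses the loss rate by a factor of at least $N/(6k^2)$, with probability at least $1/2$.

## 6. Conclusions

For stationary fluid traffic of bounded rate, the volume distributions at all time scales determine a small loss rate up to its cube and a logarithm, and no better. A third observation instant removes the logarithm, while the cube remains for every fixed number of instants. Accurate prediction by the method of [2] must therefore rely on restrictions on the traffic regimes that actually occur.

These are worst-case results. The examples have long periods in which the cross traffic matches the capacity left by the video, and the constants have not been optimized. For $k$ growing as $\ell\to0$, our bounds still differ by at most a factor of order $\log(1/\ell)$. We have not determined whether $\Psi_k(\ell)\asymp\min\{\ell,k^4\ell^3\}$ holds uniformly for $k\ge3$.
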